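\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}
\title{A Short Proof of the Equilibrium Characterization for Referral Trees with Monotone Passive Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowd sensing systems often recruit workers by paying each recruiter a share of what her recruits earn. Kandhway and Kotnis modeled the resulting competition for tasks as a game on a referral tree and described its pure Nash equilibria for every reward to cost ratio. Above an explicit threshold the equilibrium is unique and has a closed form. We give a shorter proof of the whole characterization, after correcting two inconsistent factors in the printed formulas. We assume only that an agent's share of a task does not grow as the worker moves down a branch of her subtree. The proof rests on one observation: when work is profitable, each agent tops up the total effort to a target that does not depend on her own effort. A short exchange argument then supplies a step missing from the original proof of uniqueness.
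\end{abstract}

\section{Introduction} \label{sec:intro}
A sensing campaign that depends on volunteers must first find them and then keep them working. Referral schemes address the first problem by passing part of each reward to the chain of people who recruited the worker. Such passive rewards are common in multi level marketing \cite{Emek}, and they were used by the winners of the 2009 DARPA Network Challenge \cite{Pickard}. They can make the second problem worse, since a successful recruiter is paid even when she is idle.

Kandhway and Kotnis \cite{KK} made this effect precise. They divided the parameters of a task competition game into four regions and found the pure strategy Nash equilibria (PSNE) in each. Their central result is that, for large rewards, the PSNE is unique and proportional to a function computed from the leaves of the tree upward. Their proof is the only one we know of. It establishes concavity of the utilities, solves an auxiliary game through the KKT conditions and an induction on levels, excludes effort zones separately in each region, and compares one sided derivatives where the queue is critically loaded.

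The ideas we use come from neighboring problems. Studying a contest through its total effort is standard \cite{CH}. Best responses that top up the contributions of others to a target are familiar from public goods games \cite{BBV,BK}, whose equilibria are unique on acyclic directed networks \cite{BKS}. Nath and Narayanaswamy \cite{NN} analyze a different effort game on hierarchies and normalize reward shares as we do. Moving weight from a node to its parent is the classical argument behind greedy domination in trees \cite{CGH}; see \cite{HKS} for greedy solutions of related linear programs. No result from these works, or from \cite{KK}, is assumed below.

In this paper we derive all four cases \cite[Theorems III.2, III.3, III.8, III.10]{KK} from the sign of one derivative and one pass through the tree. We need no concavity, multipliers or auxiliary game, and existence and uniqueness come from the same equivalence. The pass through the tree also rules out critically loaded equilibria when rewards are large, which the argument in \cite{KK} does not do. The results hold for all monotone reward shares, with the utilities corrected as in Sec.~\ref{sec:utility}. The model, the statements, and the substitution $y$ that leads to the closed form are due to \cite{KK}.

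\section{Model} \label{sec:model}

\subsection{Task Arrivals and Processing}
The agents $N=\{1,\dots,n\}$ are the nodes of a rooted tree $T$. We write $T_i$ for the subtree consisting of $i$ and her descendants, and $p(j)$ for the parent of $j$. Tasks join a queue at rate $\lambda>0$. Agent $i$ chooses an attempt rate, or \emph{effort}, $\lambda_i\ge 0$ and pays $C\lambda_i$, where $C>0$. The effort profile is $\bl=(\lambda_1,\dots,\lambda_n)$ and its total is
\[
x=\sum_{j\in N}\lambda_j .
\]
If $x\le\lambda$, every attempt finds a task. Otherwise the tasks are divided in proportion to effort. In both cases agent $j$ completes tasks at rate $\lambda\lambda_j/\max\{\lambda,x\}$.

\subsection{Passive Rewards and Utilities} \label{sec:utility}
A task is worth $R\ge0$, and the agent who completes it keeps $\gamma R$, where $0<\gamma<1$. When $j$ completes a task, agent $i$ receives $w_{ij}\gamma R$. Here $w_{ii}=1$, and $w_{ij}=0$ for $j\notin T_i$. We assume throughout that the shares are \emph{monotone}:
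\begin{equation} \label{eq:mono}
0\le w_{ij}\le w_{i,p(j)} \qquad \text{for } j\in T_i\setminus\{i\}.
\end{equation}
In particular, $0\le w_{ij}\le 1$. The utility of agent $i$ is
\begin{equation} \label{eq:util}
u_i=\frac{\gamma R\lambda\, s_i}{\max\{\lambda,x\}}-C\lambda_i,
\qquad s_i=\sum_{j\in N} w_{ij}\lambda_j .
\end{equation}

In \cite{KK} the shares are given by a matrix $[\delta_{ij}]$ with $\delta_{ii}=\gamma$. Two factors printed there must be corrected for the theorems to hold.

First, the passive term of \cite[Eq.~(3)]{KK}, the utility for $x\le\lambda$, has an extra factor $\lambda$. The queueing model does not produce this factor, and it destroys the continuity at $x=\lambda$ that the proofs in \cite{KK} use. We omit it.

Second, the printed utilities correspond to $w_{ij}=\delta_{ij}/\gamma$. The printed derivative, effort sharing function and zone $Z_3$ \cite[Eqs.~(13), (4), (11)]{KK} correspond instead to $w_{ij}=\delta_{ij}$ for $j\neq i$. One convention has to be used throughout: already for two agents, Theorem~\ref{thm:R4} gives the effort ratio $1-w_{12}$. Under the assumptions of \cite{KK} both conventions satisfy (\ref{eq:mono}), so our proof covers both. The first gives the game described there, and the second gives the equilibrium formulas exactly as printed. We do not need the anonymity and budget assumptions of \cite{KK}.

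\subsection{Effort Sharing, Regions and Zones}
\noindent{\bf Effort Sharing Function}: The recursion
\begin{equation} \label{eq:f}
f_i=\max\Big\{0,\;1-\sum_{j\in T_i\setminus\{i\}}w_{ij}f_j\Big\}
\end{equation}
determines a unique vector $\bff$, starting from $f_i=1$ at the leaves. Put
\[
F=\sum_{i\in N}f_i\ \ge 1, \qquad r=\frac{\gamma R}{C}.
\]

\noindent{\bf Parameter Regions}: Reading $F/(F-1)$ as $\infty$ when $F=1$, the four regions are
\begin{align*}
R_1&:\ r<1, & R_3&:\ 1<r\le F/(F-1),\\
R_2&:\ r=1, & R_4&:\ r>F/(F-1).
\end{align*}

\noindent{\bf Effort Zones}: The zones $Z_1$, $Z_2$ and $Z_4$ consist of the profiles with $x<\lambda$, $x=\lambda$ and $x>\lambda$, respectively. For $r>1$, let
\[
Z_3=\{\bl\in Z_2:\ s_i\ge\lambda(1-1/r)\ \text{for all } i\in N\}.
\]

\section{Analytical Results} \label{sec:analysis}
We first record how an agent's utility varies with her own effort when the other efforts are fixed.

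\begin{lem} \label{lem:slope}
The quantity $b_i=x-s_i$ does not depend on $\lambda_i$, and $0\le b_i\le x$. The utility $u_i$ is continuous, and
\begin{equation} \label{eq:slope}
\frac1C\,\frac{\partial u_i}{\partial\lambda_i}=
\begin{cases}
r-1, & x<\lambda,\\
r\lambda b_i/x^2-1, & x>\lambda.
\end{cases}
\end{equation}
\end{lem}
\begin{proof}
The first claims follow from $b_i=\sum_{j\ne i}(1-w_{ij})\lambda_j$. By (\ref{eq:util}), $u_i/C$ is continuous. It equals $r(x-b_i)-\lambda_i$ for $x\le\lambda$ and $r\lambda(1-b_i/x)-\lambda_i$ for $x\ge\lambda$. Differentiating gives (\ref{eq:slope}).
\end{proof}

This settles the two regions with small rewards.

\begin{thm}[PSNE in $R_1$ and $R_2$] \label{thm:R12}
In $R_1$ the unique PSNE is $(0,\dots,0)$. In $R_2$ the set of PSNE is $Z_1\cup Z_2$.
\end{thm}
\begin{proof}
If $r\le1$ and $x>\lambda$, then $r\lambda b_i\le\lambda x<x^2$, so the second slope in (\ref{eq:slope}) is negative. For $r<1$ so is the first, and zero effort is strictly dominant. For $r=1$ the first slope is zero. Hence nobody gains by leaving a profile with $x\le\lambda$, while for $x>\lambda$ any agent with positive effort gains by reducing it.
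\end{proof}

We treat $R_3$ and $R_4$ together. Define
\begin{equation} \label{eq:star}
x^*=r\lambda\Big(1-\frac1F\Big), \qquad \bl^*=\frac{x^*}{F}\,\bff .
\end{equation}
The total of $\bl^*$ is $x^*$, so $\bl^*\in Z_4$ exactly when the parameters lie in $R_4$.

\begin{lem} \label{lem:psne}
Let $r>1$. A profile is a PSNE if and only if it lies in $Z_3$, or it lies in $Z_4$ and equals $\bl^*$.
\end{lem}
\begin{proof}
Give agent $i$ the \emph{target} $\tau_i=\max\{\lambda,\sqrt{r\lambda b_i}\}$, which does not depend on $\lambda_i$. By Lemma~\ref{lem:slope}, as $\lambda_i$ grows, $u_i$ strictly rises while $x<\tau_i$ and strictly falls once $x>\tau_i$. So $\bl$ is a PSNE if and only if, for every $i$,
\begin{equation} \label{eq:target}
x\ge\tau_i, \quad\text{with equality if } \lambda_i>0 .
\end{equation}
This fails in $Z_1$. For the other zones put $y=x-x^2/(r\lambda)$, so that
\[
x^2-r\lambda b_i=r\lambda\,(s_i-y).
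\]

In $Z_2$ we have $x=\lambda\le\tau_i$, so the equality clause in (\ref{eq:target}) adds nothing. The inequality says $s_i\ge y=\lambda(1-1/r)$, which is the definition of $Z_3$.

In $Z_4$, condition (\ref{eq:target}) says that $s_i\ge y$, with equality if $\lambda_i>0$. Equivalently,
\[
\lambda_i=\max\Big\{0,\;y-\sum_{j\in T_i\setminus\{i\}}w_{ij}\lambda_j\Big\}\quad\text{for all } i .
\]
A nonzero profile can satisfy this only with $y>0$, and it is then the recursion (\ref{eq:f}) for $\bl/y$. So it holds if and only if $\bl=y\bff$, that is, $\bl=(x/F)\bff$ and $y/x=1/F$. Since $y/x=1-x/(r\lambda)$, the last equation says $x=x^*$.
\end{proof}

It remains to decide when $Z_3$ is empty. This is the only step that uses more of (\ref{eq:mono}) than $0\le w_{ij}\le1$.

\begin{lem} \label{lem:cover}
Let $r>1$. Then $Z_3$ is nonempty if and only if the parameters lie in $R_3$.
\end{lem}
\begin{proof}
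Put $y=\lambda(1-1/r)>0$, so that $R_3$ is the condition $yF\le\lambda$. Call a profile a \emph{cover} if $s_i\ge y$ for all $i$. Then $Z_3$ is the set of covers with total $\lambda$. Adding effort to a cover gives a cover, so it suffices to show that the least total of a cover is $yF$.

By (\ref{eq:f}), $y\bff$ is a cover. We turn an arbitrary cover into $y\bff$ without raising its total, treating each node after all of its descendants. When we reach $j$, every $k\in T_j\setminus\{j\}$ has effort $yf_k$. Hence $\lambda_j\ge0$ and $s_j\ge y$ give $\lambda_j\ge yf_j$, by (\ref{eq:f}). Lower $\lambda_j$ to $yf_j$ and add the surplus to $\lambda_{p(j)}$, or discard it if $j$ is the root. We still have $s_j\ge y$, because the profile now agrees with $y\bff$ on $T_j$. No other $s_i$ falls, because either $w_{ij}=0$ or $w_{ij}\le w_{i,p(j)}$. So the profile remains a cover, and after the root is treated it equals $y\bff$.
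\end{proof}

\begin{thm}[PSNE in $R_4$] \label{thm:R4}
In $R_4$ the game has exactly one PSNE. It lies in $Z_4$ and is given by
\[
\lambda_i^*=\frac{\lambda\gamma R}{C}\cdot\frac{F-1}{F^2}\,f_i, \qquad i\in N .
\]
\end{thm}
\begin{proof}
Here $\bl^*\in Z_4$, and $Z_3$ is empty by Lemma~\ref{lem:cover}. Apply Lemma~\ref{lem:psne}.
\end{proof}

\begin{thm}[PSNE in $R_3$] \label{thm:R3}
In $R_3$ the set of PSNE is $Z_3$, and it is nonempty.
\end{thm}
\begin{proof}
Here $\bl^*\notin Z_4$, and $Z_3$ is nonempty by Lemma~\ref{lem:cover}. Apply Lemma~\ref{lem:psne}.
\end{proof}

\textbf{In summary}, a PSNE exists in every region. For $r>1$ all equilibria have the same total effort, $\max\{\lambda,x^*\}$, and the boundary between $R_3$ and $R_4$ is where these two terms agree.

\section{Numerical Results} \label{sec:numerical}
Two exact examples illustrate the argument. Both use the path $1\to2\to3$ rooted at agent $1$, with $\lambda=1$.

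First let the shares halve at each hop, so that $w_{12}=w_{23}=\frac12$ and $w_{13}=\frac14$. Then $\bff=(\frac12,\frac12,1)$, $F=2$, and $R_4$ is the region $r>2$. For $r=4$ the unique PSNE is $(\frac12,\frac12,1)$. Each agent has $b_i=1$ and target $\tau_i=2$, which equals the total effort. For $r=\frac32$ the PSNE are the profiles of total $1$ with all $s_i\ge\frac13$. They include $(\frac13,\frac13,\frac13)$ and also $(0,\frac23,\frac13)$, in which the root free rides.

The second example shows why Lemma~\ref{lem:cover} cannot be skipped. Its ``if'' part is the construction in \cite[Lemma III.9]{KK}. In place of its ``only if'' part, \cite[Lemma III.4]{KK} excludes equilibria in $Z_2$ on the ground that the slope $\gamma R-C$ is positive. However, an agent who raises her effort from $Z_2$ enters $Z_4$, where that slope no longer applies. Take $w_{12}=0$ and $w_{13}=w_{23}=\frac34$. These shares violate (\ref{eq:mono}) but lie in $[0,1]$, so Lemma~\ref{lem:psne} still holds. Now $\bff=(\frac14,\frac14,1)$ and $F=\frac32$, so $r=4$ lies in $R_4$. Besides $\bl^*=(\frac29,\frac29,\frac89)$, the profile $(0,0,1)\in Z_3$ is also a PSNE. This example is outside the assumptions of \cite{KK}, but it shows that positivity of $\gamma R-C$ alone cannot exclude $Z_2$.

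\section{Conclusions} \label{sec:concl}
We gave a self-contained proof of the characterization of pure equilibria due to Kandhway and Kotnis, for the corrected utilities (\ref{eq:util}), every referral tree and all monotone shares. Two facts explain the result when work is profitable. Each agent tops up the total effort to her target, which leaves only the profiles of $Z_3$ and one multiple of the effort sharing function as candidates. That function is also the cheapest way to bring every agent's weighted effort $s_i$ up to $1$. Consequently, the critically loaded equilibria disappear exactly when the closed form equilibrium enters $Z_4$.

\end{document}
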